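\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*),nosep}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\WS}{W_{\mathrm{S}}}

\title{A Short Proof of the Optimal Rule for Assigning Two Treatments From Stated Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Kido2023} found a strategy-proof rule that maximizes the mean outcome when one of two treatments is assigned on the basis of a preference report. In his model, preferences are strict, reports are costless, and people report so as to maximize the chance of receiving their favorite treatment. This note proves that theorem in full from a single identity: the welfare of any rule, truthful or not, is a weighted average of the welfare from treating nobody, treating everybody, and letting everybody choose. The same identity leads to a short proof of Kido's two regret bounds that needs only means and variances. Suppose that outcomes are bounded by $M$ and that $n$ independent observations come from either of his experimental designs, with known assignment probabilities of at least $\kappa<1/2$. Under his identifying assumptions, the plug-in rule has maximum regret at most $M\sqrt{2/(\kappa n)}$. This bound is smaller than the original one and holds for every $n$.
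\end{abstract}

\section{Introduction}\label{sec:introduction}

How well a treatment works can depend on whether its recipient wanted it. A policymaker may therefore wish to make the assignment depend on preferences. She can learn them only by asking, however, and people who know how their answers will be used can answer strategically.

\citet{Kido2023} solves this problem for two treatments, strict preferences, and costless reports. His main theorem (his Proposition~1) exhibits an \emph{individualized treatment rule} (ITR) that maximizes the mean outcome among all ITRs, including those that induce lying, and shows that this ITR is strategy-proof. The rule is given as a list of eleven cases. The proof works through two of them and leaves the other nine to analogy. Each of the two is split into three subcases, and the harder one is settled by comparing the slopes of iso-welfare lines.

This note gives a complete proof in a few lines. An ITR offers two probabilities of receiving treatment~1, a high one $h$ and a low one $\ell$. People who want treatment~1 take the high one and the others take the low one, whichever reports they must make to do so. The ITR thus has the same effect as a lottery that imposes treatment~0 with probability $1-h$, imposes treatment~1 with probability $\ell$, and allows a free choice with probability $h-\ell$. No lottery over these three policies does better than the best of them, and Kido's rule attains that best value. There is no need to work out who lies.

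Kido also bounds the maximum regret of the plug-in version of his rule under two experimental designs (his Propositions~2 and~3). These bounds have a short proof as well. Welfare is linear on the set of strategy-proof ITRs, so the regret of the plug-in rule is at most the average of the standard deviations of the two unbiased estimates it uses. For outcomes bounded by $M$ and known assignment probabilities of at least $\kappa<1/2$, and under his assumptions on the designs, this gives
\[
  M\sqrt{\frac{2}{\kappa n}}\quad(n\ge1)
  \qquad\text{in place of}\qquad
  \frac{2e^{-1/2}M}{\kappa\sqrt n}\quad(n\ge\kappa^{-2}).
\]
The argument also avoids an invalid step in the original proof of these bounds (Remark~\ref{rem:gap}).

\paragraph{Related Literature}
The model, the optimal ITR, the estimators, and the $n^{-1/2}$ rate are all from \citet{Kido2023}. His is the only earlier proof of these results that I know of, and all comparisons refer to its arXiv version of November 2023. The contribution here consists of the shorter proofs and the smaller regret bound.

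The ideas in the proofs have precedents. The closest is \citet{Ida2021}, who take compulsory treatment, compulsory non-treatment, and opt-in as the planner's three options and compare them through the treatment effects of takers and non-takers (their Remark~2.1). The identity below shows that a rule based on reports cannot improve on the best of those options. Viewing a mechanism as a menu is the taxation principle \citep[e.g.,][]{Hammond1979}. Writing a random strategy-proof rule as a mixture of simpler ones goes back to \citet{Gibbard1977}; see also \citet{Pycia2015}. \citet{Picot2012} treat two alternatives, and the mixture used here is the elementary one-agent instance of such a decomposition.

The regret criterion follows \citet{Manski2004}. The regret proof begins with the usual comparison between an empirical maximizer and a population maximizer, as in \citet{Kitagawa2018}. \citet{Aldridge2026} gives covariance and variance bounds for a related notion of regret in stochastic optimization. Other work studies different models: \citet{Munro2025} and \citet{Bong2026} consider covariates that are costly to manipulate, and \citet{Kaji2026} considers eliciting a favorite arm in multi-arm trials. No result from any of these papers is needed in the proofs.

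\paragraph{Organization of Paper}
Section~\ref{sec:assignment} sets up the model and states the main theorem. Section~\ref{sec:data} states the regret bounds, and Section~\ref{sec:conclusion} closes with a comment on scope. Appendix~\ref{sec:proofs} contains the proofs.

\section{Treatment Assignment Problems With Preferences}\label{sec:assignment}

\subsection{Model}

The treatments are labeled $0$ and $1$. An individual drawn from the population has integrable potential outcomes $Y(0)$ and $Y(1)$ and strictly prefers one treatment, denoted by $T\in\{0,1\}$, to the other. The joint distribution of $(Y(0),Y(1),T)$ is otherwise unrestricted.

An ITR is a map $\delta:\{0,1\}\to[0,1]$, which we write as the pair $(\delta(1),\delta(0))$. It gives treatment~1 with probability $\delta(s)$ to anyone who reports $s$. After learning $\delta$, the individual makes a report $S(\delta)\in\{0,1\}$ at no cost.

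\begin{assumption}[Reporting Behavior]\label{as:pref}
Each individual ranks lotteries over treatments by the probability that they place on $T$, higher being strictly better. She makes a report that yields a best available lottery, breaking ties arbitrarily.
\end{assumption}

An ITR is \emph{strategy-proof} if reporting $T$ yields a best available lottery for every individual. The policymaker's objective is the mean outcome that results from the reports,
\[
  \WS(\delta)=\E\bigl[Y(1)\,\delta(S(\delta))+Y(0)\{1-\delta(S(\delta))\}\bigr].
\]
For $t\in\{0,1\}$, define
\[
  \beta_t=\E\bigl[\{Y(1)-Y(0)\}\,1\{T=t\}\bigr].
\]
This is the share of type $t$ times the average treatment effect of that type, and it is zero if the share is zero. The overall average treatment effect is $\beta_1+\beta_0$.

\subsection{Optimal Individualized Treatment Rules}

The main theorem is the following.

\begin{proposition}[{\citealp[Proposition~1]{Kido2023}}]\label{prop:optimal}
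Let Assumption~\ref{as:pref} hold, and fix any $\epsilon\in[0,1]$. Define
\begin{equation}\label{eq:rule}
  \delta^*=
  \begin{cases}
    (1,0)&\text{if }\beta_1>0>\beta_0,\\
    (c,c)&\text{otherwise},
  \end{cases}
  \qquad\text{where}\quad
  c=
  \begin{cases}
    1&\text{if }\beta_1+\beta_0>0,\\
    \epsilon&\text{if }\beta_1+\beta_0=0,\\
    0&\text{if }\beta_1+\beta_0<0.
  \end{cases}
\end{equation}
For every joint distribution of $(Y(0),Y(1),T)$, the rule $\delta^*$ is strategy-proof and maximizes $\WS$ over all ITRs. The maximum is $\E[Y(0)]+\max\{0,\beta_1,\beta_1+\beta_0\}$.
\end{proposition}

Formula~\eqref{eq:rule} is exactly the rule in Kido's equation~(8). His third row is the case $\beta_1>0>\beta_0$. Rows 1, 2, 4, and 9 have $\beta_1+\beta_0>0$ and prescribe $(1,1)$. Rows 5 and 8 have $\beta_1+\beta_0=0$ and prescribe $(\epsilon,\epsilon)$. Rows 6, 7, 10, and 11 have $\beta_1+\beta_0<0$ and prescribe $(0,0)$.

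The three numbers $0$, $\beta_1$, and $\beta_1+\beta_0$ are the gains, relative to $\E[Y(0)]$, from imposing treatment~0, allowing a free choice, and imposing treatment~1. A policymaker who observed $T$ could also obtain $\beta_0$, by giving everyone the treatment they do not want. With reports this option disappears, because announcing $(0,1)$ offers the same two lotteries as announcing $(1,0)$.

\section{Data-Dependent Decision of ITRs}\label{sec:data}

Suppose now that $\beta_1$ and $\beta_0$ must be estimated from a sample of the same population. Given estimates $\widehat\beta_1$ and $\widehat\beta_0$, the \emph{plug-in rule} $\widehat\delta$ is \eqref{eq:rule} with $\widehat\beta_t$ in place of $\beta_t$. Kido takes $\epsilon=0$, and we allow any fixed $\epsilon\in[0,1]$. The regret of the plug-in rule under a data distribution $P$ is
\[
  R_P(\widehat\delta)=\E_P\bigl[\max_\delta\WS(\delta)-\WS(\widehat\delta)\bigr],
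\]
where the expectation is over the sample. One lemma serves both experimental designs.

\begin{lemma}\label{lem:regret}
Let Assumption~\ref{as:pref} hold. If each $\widehat\beta_t$ is unbiased for $\beta_t$ and has finite standard deviation $\sigma_t$, then $R_P(\widehat\delta)\le(\sigma_1+\sigma_0)/2$.
\end{lemma}

The two estimates may be dependent. In what follows, $M>0$ and $\kappa\in(0,1/2)$ are fixed, the sample consists of $n$ independent and identically distributed observations, and the assignment probabilities are known.

\subsection{Strictly Strategy-Proof Randomized Controlled Trial}

In this design a participant reports $S$ and then receives treatment $D=1$ with an announced probability $p(S)$, where $0<p(0)<p(1)<1$. Under Assumption~\ref{as:pref} she reports truthfully. The researcher observes $S$, $D$, and $Y=Y(D)$. As in \citet{Kido2023}, only the following properties of the data are needed.

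\begin{assumption}\label{as:rct}
With $p(t)=\Prob(D=1\mid S=t)$,\footnote{If $\Prob(S=t)=0$, let $p(t)$ be any number in $[\kappa,1-\kappa]$. Then $\widehat\beta_t=\beta_t=0$ almost surely.} the following hold:
\begin{enumerate}
  \item $|Y(d)|\le M$ for $d=0,1$;
  \item $\kappa\le p(t)\le1-\kappa$ for $t=0,1$;
  \item $(Y(0),Y(1))$ is independent of $D$ given $S$;
  \item $S=T$.
\end{enumerate}
\end{assumption}

The estimator $\widehat\beta_t$ is the sample mean of
\begin{equation}\label{eq:rct}
  X_t=Y\left(\frac{1\{D=1,S=t\}}{p(t)}-\frac{1\{D=0,S=t\}}{1-p(t)}\right).
\end{equation}

\begin{proposition}\label{prop:rct}
Let Assumption~\ref{as:pref} hold. For every $n\ge1$ and every $P$ satisfying Assumption~\ref{as:rct}, the plug-in rule based on \eqref{eq:rct} has
\[
  R_P(\widehat\delta)\le M\sqrt{\frac{2}{\kappa n}}.
\]
\end{proposition}

\subsection{Doubly Randomized Preference Trials}

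In this design \citep{Rucker1989}, a participant is randomized to a group $Z\in\{0,1,2\}$. Groups $0$ and $1$ must take treatments $0$ and $1$, respectively, and group $2$ chooses. Let $D(z)$ be the treatment she would take in group $z$, and let $Y(d,z)$ be her outcome under treatment $d$ in group $z$. The researcher observes $Z$, $D(Z)$, and $Y=Y(D(Z),Z)$.

\begin{assumption}\label{as:drpt}
With $q(z)=\Prob(Z=z)$, the following hold:
\begin{enumerate}
  \item $|Y(d)|\le M$ for $d=0,1$;
  \item $\kappa\le q(z)\le1-\kappa$ for $z=0,1,2$;
  \item $Z$ is independent of the collection of all $Y(d,z)$ and $D(z)$;
  \item $D(0)=0$, $D(1)=1$, and $D(2)=T$;
  \item $Y(d,z)=Y(d)$ for all $d$ and $z$.
\end{enumerate}
\end{assumption}

Here $\widehat\beta_1$ and $\widehat\beta_0$ are the sample means of
\begin{equation}\label{eq:drpt}
\begin{aligned}
  X_1&=Y\left(\frac{1\{Z=2\}}{q(2)}-\frac{1\{Z=0\}}{q(0)}\right),\\
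  X_0&=Y\left(\frac{1\{Z=1\}}{q(1)}-\frac{1\{Z=2\}}{q(2)}\right).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:drpt}
Let Assumption~\ref{as:pref} hold. For every $n\ge1$ and every $P$ satisfying Assumption~\ref{as:drpt}, the plug-in rule based on \eqref{eq:drpt} has
\[
  R_P(\widehat\delta)\le M\sqrt{\frac{2}{\kappa n}}.
\]
\end{proposition}

Since $2\kappa<1$ and $e<4$,
\[
  M\sqrt{\frac{2}{\kappa n}}<\frac{M}{\kappa\sqrt n}<\frac{2e^{-1/2}M}{\kappa\sqrt n}.
\]
Taking the supremum over $P$ in Propositions~\ref{prop:rct} and~\ref{prop:drpt} therefore gives Propositions~2 and~3 of \citet{Kido2023}, without the restriction $n\ge\kappa^{-2}$.

\begin{remark}[Comparison With the Original Regret Proof]\label{rem:gap}
The original argument divides the parameter space into three regions and applies Hoeffding's inequality in each. In the region $\beta_1>0>\beta_0$ it uses the step
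\[
  \max_{x,y\in[0,M]}(x+y)\bigl(e^{-ax^2}+e^{-ay^2}\bigr)\le2\max_{x\in[0,M]}xe^{-ax^2},
  \qquad a=\frac{\kappa^2n}{2M^2}.
\]
This fails for large $n$: the left side exceeds $M$, as $(x,y)=(M,0)$ shows, while the right side tends to zero. The bounds stated there are nevertheless true, by the two propositions above.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

With two treatments, strict preferences, and costless reports, every ITR acts as a lottery over two mandates and a free choice. The optimal rule follows by comparing three numbers, and the regret bounds follow from the variances of two estimates. The reduction relies on each type ranking lotteries by a single probability. That need not be so with three or more treatments, and this note does not address Kido's question about that case.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
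Take any ITR $\delta$, and let $h=\max\{\delta(1),\delta(0)\}$ and $\ell=\min\{\delta(1),\delta(0)\}$. By Assumption~\ref{as:pref}, $\delta(S(\delta))$ equals $h$ when $T=1$ and $\ell$ when $T=0$. Hence
\begin{equation}\label{eq:welfare}
  \WS(\delta)-\E[Y(0)]=h\beta_1+\ell\beta_0 .
\end{equation}
The weights $1-h$, $h-\ell$, and $\ell$ are nonnegative and sum to one, so
\begin{equation}\label{eq:mixture}
\begin{aligned}
  h\beta_1+\ell\beta_0&=(1-h)\cdot0+(h-\ell)\,\beta_1+\ell\,(\beta_1+\beta_0)\\
  &\le\max\{0,\beta_1,\beta_1+\beta_0\}.
\end{aligned}
\end{equation}
If $\beta_1>0>\beta_0$, this maximum is $\beta_1$, which $(1,0)$ attains. Otherwise $\beta_1\le0$ or $\beta_1\le\beta_1+\beta_0$. The maximum is then $\max\{0,\beta_1+\beta_0\}=c(\beta_1+\beta_0)$, which $(c,c)$ attains. Finally, $\delta^*(1)\ge\delta^*(0)$, so under $\delta^*$ a truthful report gives type~1 the probability $h$ and type~0 the probability $\ell$. Thus $\delta^*$ is strategy-proof.
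\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Both $\delta^*$ and $\widehat\delta$ satisfy $\delta(1)\ge\delta(0)$, so for both of them $(h,\ell)=(\delta(1),\delta(0))$. Inequality~\eqref{eq:mixture} and its attainment hold for any pair of real numbers. Applied to $(\widehat\beta_1,\widehat\beta_0)$, they give $\sum_t\widehat\beta_t\{\widehat\delta(t)-\delta^*(t)\}\ge0$. Together with \eqref{eq:welfare}, this yields
\[
  \WS(\delta^*)-\WS(\widehat\delta)
  =\sum_t\beta_t\{\delta^*(t)-\widehat\delta(t)\}
  \le\sum_t(\widehat\beta_t-\beta_t)\{\widehat\delta(t)-\delta^*(t)\}.
\]
Because $\widehat\beta_t-\beta_t$ has mean zero, replacing the constant $\delta^*(t)$ by $1/2$ does not change the expectation of the right side. Since $|\widehat\delta(t)-1/2|\le1/2$,
\[
  R_P(\widehat\delta)\le\frac12\sum_t\E_P|\widehat\beta_t-\beta_t|\le\frac{\sigma_1+\sigma_0}{2}.\qedhere
\]
\end{proof}

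\begin{proof}[Proof of Propositions~\ref{prop:rct} and~\ref{prop:drpt}]
We first check that $\E[X_t]=\beta_t$. Under Assumption~\ref{as:rct}, this follows from
\[
  \E[Y\,1\{D=d,S=t\}]=\Prob(D=d\mid S=t)\,\E[Y(d)\,1\{T=t\}].
\]
Under Assumption~\ref{as:drpt}, $\E[Y\,1\{Z=z\}]/q(z)=\E[Y(D(z))]$. Hence $\E[X_1]=\E[Y(T)-Y(0)]=\beta_1$ and $\E[X_0]=\E[Y(1)-Y(T)]=\beta_0$.

In both \eqref{eq:rct} and \eqref{eq:drpt}, $X_t$ has the form $Y(1_A/u-1_B/v)$, where $A$ and $B$ are disjoint events, $\Prob(A)\le u$, $\Prob(B)\le v$, and $u,v\ge\kappa$. Therefore
\[
  n\sigma_t^2\le\E[X_t^2]\le M^2\left(\frac{\Prob(A)}{u^2}+\frac{\Prob(B)}{v^2}\right)\le\frac{2M^2}{\kappa}.
\]
Lemma~\ref{lem:regret} now gives $R_P(\widehat\delta)\le M\sqrt{2/(\kappa n)}$.
\end{proof}

\end{document}
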